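\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathsf{K}}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\IL}{\mathsf{IL}}
\newcommand{\iSL}{\mathsf{iSL}}
\newcommand{\HA}{\mathsf{HA}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\Ar}{\mathsf{Ar}}
\newcommand{\Aq}{\mathsf{A}_q}
\newcommand{\Eq}{\mathsf{E}_q}
\newcommand{\gn}[1]{\ulcorner #1\urcorner}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Prov}{\mathrm{Prov}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Uniform interpolants as quantifiers over sentences in Heyting arithmetic and modal arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
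\titlerunning{Uniform interpolants as quantifiers over sentences}
\institute{}
\maketitle

\begin{abstract}
Uniform interpolants obey the laws of propositional quantifiers. We show that
Pitts' interpolants quantify over the sentences of Heyting arithmetic HA: for
arbitrary sentences as parameters, they are the infimum and the supremum, in the
Lindenbaum algebra, of all instances of the given formula. This is de Jongh's
theorem with parameters. We prove that the statement (1) holds for HA and for its
extensions by any set of sentences of bounded logical depth, so that every
consistent such extension has intuitionistic logic as its propositional logic,
and has a decidable second-order propositional logic; (2) holds for the uniform
interpolants of K, GL, and iSL, in arithmetic with a primitive modality obeying
the respective logic; and (3) fails for GL and iSL when the modality is read as
the provability predicate of the theory, unless the theory proves
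$\Box\Box\bot$.
\end{abstract}

\section{Introduction}

A logic has uniform interpolation if a variable $q$ can be removed from any
formula $\phi$ in two optimal ways. Among the formulas without $q$, there is a
weakest one that implies $\phi$, written $\Aq\phi$, and a strongest one that
follows from $\phi$, written $\Eq\phi$. Pitts~\cite{Pit92} proved this for
intuitionistic logic $\IL$, and used $\Aq$ and $\Eq$ to interpret the quantifiers
of second-order propositional logic. The property also holds for G\"odel-L\"ob
logic $\GL$~\cite{Sha93} and for the modal logic $\K$~\cite{Ghi95,Vis96}.
F\'er\'ee, van der Giessen, van Gool and Shillito~\cite{FGGS24}, extending the
work on $\IL$ in~\cite{FG23}, gave verified programs that compute the
interpolants for $\K$, $\GL$ and intuitionistic strong L\"ob logic $\iSL$. A
semantic proof for $\iSL$ is due to Visser and Litak~\cite{VL24}.

What do these quantifiers range over? They can be read as ranging over
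propositional formulas, or over valuations on bisimilar Kripke
models~\cite{Vis96}. They differ from the quantifiers of topological
semantics~\cite{Pol98} and from those of the second-order calculus itself
(see~\cite{Koc23}). For $\IL$ and the provability logics there is another
candidate, since their variables are meant to stand for arithmetical sentences.

Arithmetical completeness theorems address the case in which \emph{all} variables
are quantified. By de Jongh's theorem~\cite{dJ70}, a formula is a theorem of
$\IL$ if all its instances are provable in Heyting arithmetic $\HA$.
Friedman~\cite{Fri73} showed that a single substitution suffices. The theorem has
been extended to many particular theories, see~\cite{Smo73,Pas20} and the history
in~\cite{JVV11}, and it has counterparts for the provability
predicate~\cite{Sol76,VZ19,Moj22}. Closest to our subject, Shavrukov~\cite{Sha93}
and de Jongh and Visser~\cite{JV96} used uniform interpolation to embed
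recursively enumerable algebras into Lindenbaum algebras of arithmetical
theories. In all these results the construction chooses every sentence involved.
A quantifier has to work when the other variables stand for sentences that are
given in advance and about which nothing is known.

In this article, we prove that Pitts' quantifiers do range over the sentences of
$\HA$. For every propositional formula $\phi(p,q)$ and every tuple $P$ of
arithmetical sentences, we have in the Lindenbaum algebra of $\HA$
\begin{equation}\label{eq:main}
(\Aq\phi)(P)=\bigwedge_{Q}\phi(P,Q)\qquad\text{and}\qquad
(\Eq\phi)(P)=\bigvee_{Q}\phi(P,Q),
\end{equation}
where $Q$ ranges over all sentences. The existence of the infimum and the
supremum is part of the claim. The same holds for every extension of $\HA$ by a
set of sentences of bounded logical depth (Theorem~\ref{thm:int}). It follows
that every consistent such extension, even by classically false axioms, has
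exactly $\IL$ as its propositional logic. Moreover, its second-order
propositional logic is Pitts' interpretation, and is therefore decidable. We also
obtain a consistent recursively enumerable extension of $\HA$ whose Lindenbaum
algebra is existentially closed.

Equation~\eqref{eq:main} is not a formal consequence of de Jongh's theorem. That
theorem holds for the set theory $\mathsf{IZF}$~\cite{Pas20}, but there one
consistent sentence implies all instances of $q\vee\neg q$, whereas
$\Aq(q\vee\neg q)$ is $\bot$.

We also answer the question for the three modal logics of~\cite{FGGS24}. In
arithmetic with a primitive modality obeying the logic,
equation~\eqref{eq:main} holds for $\K$ and $\GL$ (Section~\ref{sec:class}) and
for $\iSL$ (Section~\ref{sec:int}). The latter section contains the result for
$\HA$, and can be read independently of the former. If instead the modality is
the provability predicate of the theory, then~\eqref{eq:main} fails for both
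$\GL$ and $\iSL$, provided that the theory does not prove $\Box\Box\bot$
(Section~\ref{sec:prov}).

\section{Arithmetic and uniform interpolation}

Throughout, $L$ is one of $\K$, $\GL$, $\IL$, $\iSL$. The modal axioms are
\[
(\mathsf k)\ \Box(p\to q)\to(\Box p\to\Box q),\quad
(\mathsf{gl})\ \Box(\Box p\to p)\to\Box p,\quad
(\mathsf{sl})\ (\Box p\to p)\to p .
\]
The logic $\K$ is classical logic with $\mathsf k$ and necessitation, $\GL$ is
$\K$ with $\mathsf{gl}$, and $\iSL$ is $\IL$ with $\mathsf k$, $\mathsf{sl}$ and
necessitation. The logic $\iSL$ proves \emph{strength}, $p\to\Box p$. Greek
letters denote propositional formulas. From now on $p,q,r$ are disjoint finite
tuples of variables, with entries $p_j,q_i,r_i$, and $P,Q,B$ are tuples of
sentences to be substituted for them.

\subsection{Arithmetic over a logic}

First-order formulas are built from $\bot$ and equations between terms in
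$0,S,+,\times$, using $\wedge,\vee,\to,\forall,\exists$ and, if $L$ is modal,
$\Box$. We identify formulas that differ in the names of bound variables. We
write $\neg C$ for $C\to\bot$ and $\top$ for $0=0$. A formula without $\Box$ is
\emph{arithmetical}. The \emph{depth} of a formula is the maximal nesting of
connectives, quantifiers and boxes in it.

\begin{definition}
The theory $\Ar(L)$ has the following axioms, where schemata range over all
formulas of its language:
\begin{itemize}
\item the axioms of predicate logic, classical for $\K,\GL$ and intuitionistic
for $\IL,\iSL$;
\item the equality axioms $x=x$ and $x=y\wedge C(x)\to C(y)$;
\item the \emph{basic axioms}: $\neg\,Sx=0$, $Sx=Sy\to x=y$, and the recursion
equations for $+$ and $\times$;
\item induction, $C(0)\wedge\forall x\,(C(x)\to C(Sx))\to\forall x\,C(x)$;
\item all instances of the modal axioms of $L$.
\end{itemize}
Its rules are modus ponens, generalisation and, if $L$ is modal, necessitation.
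\end{definition}

Thus $\Ar(\IL)=\HA$, and $\Ar(L)$ proves all instances of theorems of $L$. The
theories $\Ar(\K)$ and $\Ar(\GL)$ are modal arithmetics of the kind studied
in~\cite{KO24}. The \emph{Lindenbaum algebra} of a theory consists of its
sentences up to provable equivalence, ordered by provable implication.

We write $\overline m$ for the numeral of $m$, and $\gn{C(\dot x)}$ for the code
of the sentence obtained from $C$ by substituting the numerals of $x$ for its
free variables $x$. We use the diagonal lemma and the usual \emph{evaluation of
terms}: provably in $\HA$, the basic axioms derive that each closed term equals
the numeral of its value.

\subsection{Uniform interpolation}

The following is all that we need to know about the interpolants. The version for
tuples follows by removing one variable at a time.

\begin{theorem}[\cite{Pit92,Sha93,Ghi95,Vis96,FGGS24,VL24}]\label{thm:ui}
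From a formula $\phi(p,q)$ of $L$ one can compute formulas $\Aq\phi$ and
$\Eq\phi$ in the variables $p$ such that $\vdash_L\Aq\phi\to\phi$ and
$\vdash_L\phi\to\Eq\phi$, and such that for every $q$-free formula $\psi$:
\begin{align*}
\vdash_L\psi\to\phi\ &\text{ implies }\ \vdash_L\psi\to\Aq\phi,\\
\vdash_L\phi\to\psi\ &\text{ implies }\ \vdash_L\Eq\phi\to\psi.
\end{align*}
\end{theorem}

We refer to the two displayed properties as \emph{uniformity}.

\begin{definition}
Let $T$ extend $\Ar(L)$ in the same language. The logic $L$ is \emph{complete
with parameters} for $T$ if, for every formula $\phi(p,q)$ and all sentences $P$,
there are sentences $Q$ such that $T\vdash\phi(P,Q)$ implies
$T\vdash(\Aq\phi)(P)$.
\end{definition}

\begin{lemma}\label{lem:inf}
If $L$ is complete with parameters for $T$, then~\eqref{eq:main} holds in the
Lindenbaum algebra of $T$, for all $\phi$ and $P$.
\end{lemma}
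\begin{proof}
By Theorem~\ref{thm:ui}, $(\Aq\phi)(P)$ is a lower bound and $(\Eq\phi)(P)$ is an
upper bound of the instances. For a fresh variable $p'$, uniformity gives
\begin{equation}\label{eq:shift}
\vdash_L\Aq(p'\to\phi)\to(p'\to\Aq\phi),\qquad
\vdash_L\Aq(\phi\to p')\to(\Eq\phi\to p').
\end{equation}
If a sentence $D$ is a lower bound, apply completeness with parameters to
$p'\to\phi$, with $D$ for $p'$, to get $T\vdash D\to(\Aq\phi)(P)$. If $D$ is an
upper bound, apply it to $\phi\to p'$ to get $T\vdash(\Eq\phi)(P)\to D$.\qed
\end{proof}

\section{Classical modal logics $\K$ and $\GL$}\label{sec:class}

In this section $L$ is $\K$ or $\GL$, and $T=\Ar(L)$. We write $\boxdot C$ for
$C$ in the case of $\K$, and for $C\wedge\Box C$ in the case of $\GL$. In both
cases $T\vdash\Box C\to\Box\boxdot C$.

\subsection{Reflection}

We can regard the language of $T$ as an ordinary first-order language. In a
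formula $\Box C$, replace the maximal occurrences of terms that contain no
variable bound within $C$ by distinct fresh variables, from left to right. Count
the result as a relation symbol, and the replaced terms as its arguments.
Substitution then affects only the arguments. By \emph{pure logic} we mean
classical predicate logic with equality for this language. It has no modal axioms
and no necessitation.

A \emph{translation} is a map $C\mapsto C^*$ on formulas that fixes $\bot$ and
equations, commutes with $\wedge,\vee,\to,\forall,\exists$, adds no free
variables, and commutes with substitution of terms up to equivalence in $T$. It
amounts to a substitution of formulas for the relation symbols. Since $T$ has
full induction, the standard reflection argument, by formalised cut elimination
and a partial truth definition, gives the following; see~\cite{KL68}.

\begin{fact}\label{fact:class}
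For every translation $*$ and finite set $\mathcal D$ of formulas, $T$ proves
that the set of all sentences $C(\overline m)$ with $C\in\mathcal D$ and $C^*(m)$
is consistent in pure logic.
\end{fact}

\subsection{Constructing the sentences}

Fix $\phi(p,q)$ and $P$. Let $\Sigma$ consist of the subformulas of $\phi$ and
the variables $p,q$. We introduce finitely many \emph{levels} $d$.
\begin{itemize}
\item For $\K$, the levels run from $0$ to the modal depth of $\phi$, and
$\Sigma_d$ consists of the members of $\Sigma$ of modal depth at most $d$. We put
$d^-=d-1$ for $d>0$, and leave $0^-$ undefined.
\item For $\GL$, the only level is $0$, with $\Sigma_0=\Sigma$ and $0^-=0$.
\end{itemize}
A \emph{type} $t$ of level $d$ is a conjunction that picks one of
$\alpha,\neg\alpha$ for each $\alpha\in\Sigma_d$. We write $\alpha\in t$ if it
picks $\alpha$. For $s$ of level $d^-$, we write $t\rhd s$ if $\Box\alpha\in t$
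always implies $\alpha\in s$ and, for $\GL$, also $\Box\alpha\in s$. Put
$U_t:=(\Eq t)(P)$. Then, for $\Box\alpha\in\Sigma_d$ with $\Box\alpha\notin t$,
\begin{equation}\label{eq:succ}
T\vdash U_t\to\Box\bigvee_{t\rhd s}U_s\qquad\text{and}\qquad
T\vdash U_t\to\neg\Box\neg\bigvee_{t\rhd s,\ \alpha\notin s}U_s .
\end{equation}
Indeed, $L$ proves these implications with $t,s$ in place of $U_t,U_s$. One then
weakens $s$ to $\Eq s$ and applies uniformity.

Let $\cC$ consist of the subformulas of the sentences $P_j$ and $U_t$, together
with their negations. The true numerical instances of these formulas are defined
by
\[
\Ax(y):=\bigvee_{C\in\cC}\exists x\,\bigl(C(x)\wedge y=\gn{C(\dot x)}\bigr).
\]
For a sentence $D$, let $[D\vdash C]$ be the formula stating that
$\gn{C(\dot x)}$ is derivable in pure logic from $D$ and finitely many sentences
satisfying $\Ax$. Put $\Con(D):=\neg[D\vdash\bot]$.

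Let $\Lambda_m$ be the set of lines of $T$-proofs with code at most $m$. Let
$G_m$ be the conjunction of the universal closures of the basic axioms and of all
$C$ and $\Box C$ with $C\in\Lambda_m$. Then $T\vdash G_m$. We order the triples
$(m,d,t)$, with $t$ of level $d$, lexicographically, using some fixed order on
types. The order type is $\omega$.

\begin{definition}
Call $(m,d,t)$ a \emph{failure} if $U_t\wedge\neg\Con(G_m\wedge t(P,Q))$. By the
diagonal lemma, choose sentences $Q$ such that $T$ proves, for each $i$,
\[
Q_i\ \leftrightarrow\ \text{there is a least failure $(m,d,t)$, and }q_i\in t .
\]
Let $O_{m,d}$ be the conjunction of the sentences
$U_t\to\Con(G_m\wedge t(P,Q))$ over all types $t$ of level $d$.
\end{definition}

Being a failure is expressed by a formula, since there are finitely many types.
It mentions $Q$ only through codes. Hence each $Q_i$ is built from members of
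$\cC$ and arithmetical formulas by connectives and quantifiers, without further
boxes.

\subsection{Correctness proof}

We show that $T$ refutes each individual failure. The idea is to keep the present
world, and to replace its successors by models of suitable consistent theories.

\begin{lemma}\label{lem:trans}
Fix $m$ and a type $t$ of a level $d$ for which $d^-$ is defined. Put
$H:=O_{m,d^-}$ and $[C]_s:=[G_m\wedge s(P,Q)\vdash C]$. The clause
\[
(\Box C)^*:=\Box\bigwedge_{t\rhd s}\bigl(U_s\to[\boxdot C]_s\bigr)
\]
defines a translation, and $T\vdash G_m^*$. Moreover, $T$ proves that
$U_t\wedge\Box H$ implies:
\begin{enumerate}
\item[(a)] $C^*\leftrightarrow C$, for each $C\in\cC$ and for $C=Q_i$;
\item[(b)] $(\Box\alpha(P,Q))^*$ if $\Box\alpha\in t$, and
$\neg(\Box\alpha(P,Q))^*$ if $\Box\alpha\in\Sigma_d$ and $\Box\alpha\notin t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The clause commutes with substitution, by evaluation of terms and necessitation.
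So it defines a translation.

If $C\in\Lambda_m$, then $G_m$ derives $\boxdot C$, so $T\vdash(\Box C)^*$ by
necessitation. We show $T\vdash C^*$ for $C\in\Lambda_m$ by induction on proofs.
The non-modal axioms and rules are preserved by any translation, and
necessitation has just been treated. An instance of $\mathsf k$ in $\Lambda_m$ is
available in $G_m$, so $T$ proves
$[\boxdot(C\to D)]_s\wedge[\boxdot C]_s\to[\boxdot D]_s$. Likewise, for an
instance of $\mathsf{gl}$ in $\Lambda_m$, it proves
$[\boxdot(\Box C\to C)]_s\to[\boxdot C]_s$. The translations of these axioms
follow by necessitation and $\mathsf k$. Thus $T\vdash G_m^*$.

For (a), it suffices to treat formulas $\Box C\in\cC$. Here $C$ and $\neg C$ are
also in $\cC$, so $T$ proves $\boxdot C\to[\boxdot C]_s$ and
$\neg C\to[\neg C]_s$. The first implication gives $\Box C\to(\Box C)^*$. The
second gives
\[
T\vdash H\wedge\bigvee_{t\rhd s}U_s\wedge
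\bigwedge_{t\rhd s}\bigl(U_s\to[\boxdot C]_s\bigr)\to C .
\]
By necessitation and~\eqref{eq:succ}, $U_t\wedge\Box H\wedge(\Box C)^*$ implies
$\Box C$.

For (b), if $\Box\alpha\in t$, then every $s$ with $t\rhd s$ implies
$\boxdot\alpha$ propositionally, so $T\vdash(\Box\alpha(P,Q))^*$. If
$\alpha\notin s$, then $T\vdash H\wedge U_s\to\neg[\boxdot\alpha(P,Q)]_s$. So the
second half of (b) follows from the second half of~\eqref{eq:succ}.\qed
\end{proof}

\begin{lemma}\label{lem:nofail}
For all $m$ and $d$, $T\vdash O_{m,d}$.
\end{lemma}
\begin{proof}
We use induction on $(m,d)$. Suppose first that $d^-$ is defined. We claim that
$T\vdash\Box O_{m,d^-}\to O_{m,d}$.

Reason in $T$, assuming $\Box O_{m,d^-}$ and $\neg O_{m,d}$. By the induction
hypothesis, the least failure is $(m,d,t)$ for some type $t$. We argue by cases
on $t$. Since $U_t$ holds, we may discard the $L$-inconsistent types, and $P_j$
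holds exactly if $p_j\in t$. By definition, $Q_i$ holds exactly if $q_i\in t$.
Take the translation of Lemma~\ref{lem:trans} for $m$ and $t$. For
$\alpha\in\Sigma_d$, the sentence $\alpha(P,Q)^*$ holds exactly if $\alpha\in t$.
This follows from (a) for variables, from (b) for boxed formulas, and from the
consistency of $t$ for the connectives. Hence $(G_m\wedge t(P,Q))^*$ holds. By
(a) and Fact~\ref{fact:class}, applied to $\cC\cup\{G_m\wedge t(P,Q)\}$, we get
$\Con(G_m\wedge t(P,Q))$. So $(m,d,t)$ is not a failure, which proves the claim.

For $\K$, the induction hypothesis and necessitation give
$T\vdash\Box O_{m,d-1}$, and hence $T\vdash O_{m,d}$. For $\GL$, the claim reads
$T\vdash\Box O_{m,0}\to O_{m,0}$. Necessitation and $\mathsf{gl}$ give
$\Box O_{m,0}$, and hence $O_{m,0}$.

There remains level $0$ for $\K$. We argue in the same way with the identity
translation. No assumption is needed, because $\Sigma_0$ has no boxed
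formulas.\qed
\end{proof}

\begin{theorem}\label{thm:class}
The logics $\K$ and $\GL$ are complete with parameters for $\Ar(\K)$ and
$\Ar(\GL)$ respectively. In particular, \eqref{eq:main} holds in these theories.
\end{theorem}
\begin{proof}
Suppose $T\vdash\phi(P,Q)$, and choose $m$ with $\phi(P,Q)\in\Lambda_m$. Let $t$
range over the types of the highest level with $\phi\notin t$. Each
$G_m\wedge t(P,Q)$ is refutable in pure logic, so $T\vdash\neg U_t$ by
Lemma~\ref{lem:nofail}. In $L$, the $q$-free formula $\bigwedge_t\neg\Eq t$
implies $\phi$, and hence $\Aq\phi$. Therefore $T\vdash(\Aq\phi)(P)$.\qed
\end{proof}

\section{Intuitionistic logic $\IL$ and strong L\"ob logic $\iSL$}\label{sec:int}

Now let $L$ be $\IL$ or $\iSL$, and $T=\Ar(L)$. We write the proofs for $\iSL$.
For $\IL$, one deletes everything that concerns $\Box$ and its accessibility
relation. In this section \emph{pure logic} is intuitionistic predicate logic
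with equality. We count strength as an axiom of $T$. Necessitation is then
redundant, so the theorems of $T$ are the consequences in predicate logic of the
universal closures of its axioms. We write $T(r)$ for the theory in which the
variables $r$ are admitted as atomic sentences, called \emph{letters}, and all
schemata range over the larger language.

The construction of Section~\ref{sec:class} is not available here. A failure
would be an undecidable property, and we could neither find the least one nor
argue by cases on its type. Finitely many case distinctions are harmless,
however, when the goal is a negation. We therefore first find sentences whose
\emph{negations} behave like negated letters. We then eliminate the letters by
uniform interpolation, and finally remove the restriction to negations.

\subsection{Independent sentences}

For each $n$ there is an arithmetical partial truth predicate $\Tr_n$ with
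$\HA\vdash C\leftrightarrow\Tr_n(\gn{C(\dot x)})$ for all arithmetical $C$ of
depth at most $n$. Let $\Inc_n(z)$ state that $\bot$ is derivable in pure logic
from the sentence $z$ and finitely many sentences of depth at most $n$ that
satisfy $\Tr_n$. Formalised cut elimination gives the following standard form of
reflection; see~\cite{KL68} and~\cite[\S1.5]{Tro73}.

\begin{fact}\label{fact:int}
For every arithmetical sentence $D$, $\HA\vdash D\to\neg\Inc_n(\gn D)$.
\end{fact}

For a finite binary string $\eps$, let $B^\eps$ be the conjunction of the $B_i$
with $\eps_i=1$ and the $\neg B_i$ with $\eps_i=0$. The next lemma adapts to
$\HA$ the classical constructions of independent and partially conservative
sentences~\cite{Mos61,Ore61,Gua79}.

\begin{lemma}\label{lem:indep}
For each $n$ there are arithmetical sentences $B_0,B_1,\dots$, computable
uniformly in $n$, such that $\HA\vdash\neg\Inc_n(\gn{G\wedge B^\eps})$ for every
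string $\eps$ and every sentence $G$ provable in $\HA$.
\end{lemma}
\begin{proof}
We put $B_i:=\beta(\overline i)$, where $\beta$ is obtained from the diagonal
lemma as follows. Let $W(c)$ state that $c$ codes a triple $(d,G,\eps)$, that $d$
is an $\HA$-proof of the sentence $G$, and that
$\Inc_n(\gn{G\wedge B^\eps})$. We require
\[
\HA\vdash\beta(x)\leftrightarrow\exists c\,\bigl(W(c)\wedge
\forall c'<c\,\neg W(c')\wedge\text{the string in $c$ has $1$ at position $x$}\bigr).
\]
It suffices to show $\HA\vdash\neg W(\overline c)$ for every number $c$, which we
do by external induction. This is clear unless $c$ codes a triple $(d,G,\eps)$ in
which $d$ is a proof of $G$. In that case, reason in $\HA$ and assume
$W(\overline c)$. By the induction hypothesis, $\overline c$ is a least witness
of $W$, and by trichotomy it is the only one. Hence $B^\eps$ holds. Since $G$
holds too, Fact~\ref{fact:int} gives $\neg\Inc_n(\gn{G\wedge B^\eps})$,
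contradicting $W(\overline c)$.\qed
\end{proof}

\subsection{From sentences to letters}

We use a formalised version of the Aczel slash~\cite{Acz68}, a tool familiar from
Visser's work on $\HA$~\cite{Vis02}; see also~\cite[\S2.2]{VZ19} for a related
translation. Our provability predicate has true instances of given formulas among
its axioms, and it reads the letter $r_i$ as the sentence $B_i$.

\begin{proposition}\label{prop:slash}
Let $B$ be given by Lemma~\ref{lem:indep} for $n+1$. Let $\psi(p,r)$ be a formula
in which each $r_i$ occurs only in the form $\neg r_i$, and let $P$ be sentences
of $T$ of depth at most $n$. If $T\vdash\psi(P,B)$, then $T(r)\vdash\psi(P,r)$.
\end{proposition}
\begin{proof}
Let $F:=\psi(P,r)$, and let $\Theta$ consist of the sentences
$\neg r_i\to\neg B_i$ and $\neg B_i\to\neg r_i$. By strength, equivalent
formulas can be replaced under boxes. So $F$ follows in predicate logic from
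$\Theta$ and a finite set $\Delta$ of universal closures of axioms of $T(r)$.

For a formula $C$ of $T(r)$, let $C^\circ$ be the arithmetical formula obtained
by replacing every maximal boxed subformula by $\top$, and every remaining $r_i$
by $B_i$. This map commutes with connectives, quantifiers and substitution. It
sends modal axioms and the members of $\Theta$ to logical truths, and the other
axioms of $T(r)$ to axioms of $\HA$. Let $G$ be the conjunction of $\Delta^\circ$
and the closures of the basic axioms. Then $\HA\vdash G$.

Let $\cC$ consist of the subformulas of $F$ and the letters $r_i$, and put
\[
\Ax(y):=\bigvee_{C\in\cC}\exists x\,\bigl(C(x)\wedge y=\gn{C^\circ(\dot x)}\bigr).
\]
Let $[C]$ state that $\gn{C^\circ(\dot x)}$ is derivable in pure logic from $G$
and finitely many sentences satisfying $\Ax$. The following are provable in
$T(r)$:
\begin{enumerate}
\item[(i)] $[C]$, whenever $C^\circ$ follows from $G$ in pure logic;
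\item[(ii)] $[C\to D]\wedge[C]\to[D]$;
\item[(iii)] $C\to[C]$, if $C$ is atomic or belongs to $\cC$;
\item[(iv)] $[C(u)]\leftrightarrow[C](u)$, for each term $u$;
\item[(v)] $\neg[\bot]$.
\end{enumerate}
Items (i)--(iv) follow from the definition and evaluation of terms.

To prove (v), reason in $T(r)$. The goal is a negation, and $\neg\neg\Box\bot$ is
an instance of $\mathsf{sl}$, so we may assume $\Box\bot$. For the same reason we
may argue by cases on the truth values of the finitely many $P_j$ and $r_i$. Let
$\eps$ list the values of the $r_i$. All boxed formulas are now true, so
$C\leftrightarrow C^\circ$ holds for every $C$ without letters. Consider a
sentence $C^\circ(\overline m)$ with $C\in\cC$ and $C(m)$ true.
\begin{itemize}
\item If $C$ is a subformula of some $P_j$, then $C^\circ(\overline m)$ has depth
at most $n$ and satisfies $\Tr_{n+1}$.
\item Otherwise $C$ is $\chi(P,r)$ for a propositional formula $\chi$. Let
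$\chi'$ be $\chi$ with its maximal boxed subformulas replaced by $\top$. Since
$C$ holds, $\chi'$ is true under the chosen truth values. Hence
$C^\circ=\chi'(P^\circ,B)$ follows in pure logic from $B^\eps$ and the true
sentences among the $P_j^\circ$ and $\neg P_j^\circ$. These have depth at most
$n+1$.
\end{itemize}
Thus $[\bot]$ implies $\Inc_{n+1}(\gn{G\wedge B^\eps})$, which contradicts
Lemma~\ref{lem:indep}. This proves (v).

Define $C^*$ by letting $*$ fix atomic formulas and commute with
$\wedge,\vee,\exists,\Box$, and by
\[
(C\to D)^*:=(C^*\to D^*)\wedge[C\to D],\qquad
(\forall x\,C)^*:=\forall x\,C^*\wedge[\forall x\,C].
\]
By induction on formulas, using (i)--(iv), $T(r)$ proves
\begin{equation}\label{eq:slash}
C^*\to[C],\qquad C(u)^*\leftrightarrow C^*(u),\qquad\text{and}\quad
C^*\leftrightarrow C\ \text{ for }C\in\cC .
\end{equation}

Next, if $C$ follows from a finite set $\Gamma$ in predicate logic, then
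$T(r)\vdash\bigwedge\Gamma^*\to C^*$. This is an induction on natural deductions.
For the introduction of $\to$ and $\forall$ we need the extra conjunct $[C]$. It
follows from the formulas $[D]$ with $D\in\Gamma$ by (i) and (ii), and hence from
$\Gamma^*$ by~\eqref{eq:slash}. The elimination of $\forall$ and the introduction
of $\exists$ use the second part of~\eqref{eq:slash}. The other rules are
immediate.

Finally, $T(r)$ proves $D^*$ for each $D\in\Delta\cup\Theta$. The conjuncts
$[\,\cdot\,]$ contributed by the initial universal quantifiers and the main
implication of $D$ hold by (i). So for an implication it suffices to derive the
translated conclusion from the translated premise.
\begin{itemize}
\item For the basic axioms and the equality axioms this is immediate.
\item The translated premise of an induction axiom gives $C^*(0)$ and
$\forall x\,(C^*(x)\to C^*(Sx))$, so $\forall x\,C^*$ holds by induction. It also
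gives $[\forall x\,C]$, by~\eqref{eq:slash}, (i) and (ii).
\item For $\mathsf k$, $\mathsf{sl}$ and strength, use the same axiom for the
translated formulas. The extra conjunct $[\Box C\to\Box C']$ needed for
$\mathsf k$ holds by (i).
\item For $\Theta$, note that $C^*\wedge[\neg C]$ implies $[\bot]$. By (v),
$(\neg C)^*$ is therefore equivalent to $[\neg C]$. But $[\neg r_i]$ and
$[\neg B_i]$ are the same sentence.
\end{itemize}
Hence $T(r)\vdash F^*$, and $T(r)\vdash F$ by~\eqref{eq:slash}.\qed
\end{proof}

\subsection{Eliminating the letters}

A proof in $T(q)$ may use the letters inside induction axioms, so we cannot
simply apply Theorem~\ref{thm:ui} to it. We combine a Kripke model of $T$ with a
finite set of types, as in Visser's semantic proof of uniform
interpolation~\cite{Vis96}. The interpolants make the new model definable in the
old one, and this preserves induction.

A \emph{frame} is a poset $(W,\le)$ with a relation $R$ contained in $\le$, such
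that $w'\le w\mathrel Rv\le v'$ implies $w'\mathrel Rv'$. A node forces $\Box C$
if all its $R$-successors force $C$. First-order models have increasing domains,
with equality interpreted as a congruence. They validate pure logic, $\mathsf k$
and strength.

If $T\nvdash D$, then $D$ fails at some node of such a model of $T$. To see this,
take the usual Henkin model of prime theories with witnesses that extend $T$. Let
$w\mathrel Rv$ mean that $v$ contains the set $\{C:\Box C\in w\}$. By strength
and $\mathsf k$, this set contains $w$ and is deductively closed. So if
$\Box C\notin w$, it extends to a node that omits $C$. This is the only new case
of the truth lemma.

\begin{proposition}\label{prop:letters}
For every formula $\phi(p,q)$ and all sentences $P$ of $T$, if
$T(q)\vdash\phi(P,q)$, then $T\vdash(\Aq\phi)(P)$.
\end{proposition}
\begin{proof}
Let $M$ be a model of $T$ with a node $w_0\nVdash(\Aq\phi)(P)$. When a
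propositional formula in the variables $p$ is evaluated in $M$, we tacitly
substitute $P$ for $p$.

\emph{Types.} Let $\Sigma$ consist of the subformulas of $\phi$ and the variables
$p,q$. A \emph{type} is now the intersection of $\Sigma$ with a consistent prime
$L$-theory in the variables $p,q$. For a type $t$, put
\[
U_t:=\Eq\bigl(\textstyle\bigwedge t\bigr),\qquad
V_t:=\bigvee_{\alpha\in\Sigma\setminus t}\Aq\bigl(\bigwedge t\to\alpha\bigr),\qquad
t^+:=t\cup\{\alpha:\Box\alpha\in t\}.
\]
A prime theory of type $t$ contains $U_t$ and omits $V_t$. We say that $t$
\emph{fits} a node $w$ if $w\Vdash U_t$ and $w\nVdash V_t$. For
$\Gamma\subseteq\Sigma$ and $\alpha\in\Sigma$, let $\delta_{\Gamma,\alpha}$ be
the conjunction of the formulas $U_s\to V_s$ over all types $s\supseteq\Gamma$
with $\alpha\notin s$. We need two facts.
\begin{enumerate}
\item[(a)] $\vdash_L\delta_{\Gamma,\alpha}\to(\bigwedge\Gamma\to\alpha)$.
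Otherwise some prime theory contains $\delta_{\Gamma,\alpha}$ and $\Gamma$ and
omits $\alpha$. If $s$ is its type, it contains $U_s$ and $U_s\to V_s$, but not
$V_s$.
\item[(b)] If $w\Vdash\Eq(\bigwedge\Gamma)$, then some type $s\supseteq\Gamma$
fits $w$. Indeed, let $\gamma,\delta$ be formulas in $p$ with $w\Vdash\gamma$ and
$w\nVdash\delta$. By uniformity, $\nvdash_L\bigwedge\Gamma\to(\gamma\to\delta)$.
So $\Gamma$ extends to a prime theory whose formulas in $p$ are exactly those
forced at $w$. Its type fits $w$.
\end{enumerate}

\emph{The new model.} The nodes of $M'$ are the pairs $(w,t)$ such that $t$ fits
$w$. Put
\begin{align*}
(w,t)\le(v,s)&\iff w\le v\text{ and }t\subseteq s,\\
(w,t)\mathrel R(v,s)&\iff w\mathrel Rv\text{ and }t^+\subseteq s.
\end{align*}
This is a frame. The node $(w,t)$ carries the arithmetical structure of $w$, and
it forces $q_i$ exactly if $q_i\in t$.

Let $(w,t)$ be a node. If $w\le v$, then $v\Vdash U_t$, so by (b) there is a node
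$(v,s)\ge(w,t)$. Also $\vdash_L\bigwedge t\to\Box\bigwedge t^+$ by strength, so
$\vdash_LU_t\to\Box\Eq(\bigwedge t^+)$ by uniformity. If $w\mathrel Rv$, then (b)
therefore gives a node $(v,s)$ with $(w,t)\mathrel R(v,s)$. By induction on
formulas, $(w,t)$ and $w$ force the same formulas without letters.

\emph{Truth lemma.} For $\alpha\in\Sigma$, we show that
$(w,t)\Vdash\alpha(P,q)$ if and only if $\alpha\in t$. If $p_j\in t$, then
$\vdash_LU_t\to p_j$, and if $p_j\notin t$, then $\vdash_Lp_j\to V_t$. This
settles the case of $p_j$. The cases of $q_i,\bot,\wedge,\vee$ are clear, and so
are those of implications and boxed formulas that belong to $t$.

Suppose $(\alpha\to\beta)\notin t$. By (a) and uniformity,
$\delta_{t\cup\{\alpha\},\beta}$ implies $V_t$, so it fails at $w$. Hence some
type $s\supseteq t\cup\{\alpha\}$ with $\beta\notin s$ fits some $v\ge w$, and
$(v,s)$ refutes the implication. Suppose $\Box\alpha\notin t$. By (a),
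$\Box\delta_{t^+,\alpha}$ implies $\bigwedge t\to\Box\alpha$, and hence $V_t$. So
it fails at $w$. Hence some type $s\supseteq t^+$ with $\alpha\notin s$ fits some
$v$ with $w\mathrel Rv$, and $(v,s)$ is the required successor.

In the same way, $\delta_{\emptyset,\phi}$ implies $\Aq\phi$ and so fails at
$w_0$. Thus $\phi(P,q)$ fails at some node of $M'$. It remains to show that $M'$
is a model of $T(q)$.

\emph{Definability.} For each formula $C$ of $T(q)$ and each type $t$, we define
a formula $C^t$ of $T$. The map fixes $\bot$ and equations, sends $q_i$ to $\top$
or $\bot$ according to whether $q_i\in t$, and commutes with
$\wedge,\vee,\exists$. Moreover,
\begin{align*}
(C\to D)^t&:=\textstyle\bigwedge_{s\supseteq t}(U_s\wedge C^s\to D^s\vee V_s),\\
(\forall x\,C)^t&:=\textstyle\bigwedge_{s\supseteq t}\forall x\,(U_s\to C^s\vee V_s),\\
(\Box C)^t&:=\textstyle\Box\bigwedge_{s\supseteq t^+}(U_s\to C^s\vee V_s).
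\end{align*}
These clauses restate forcing in $M'$. By induction, for every node $(w,t)$ and
all elements $a$ of its domain, $(w,t)\Vdash C(a)$ if and only if
$w\Vdash C^t(a)$.

\emph{The axioms.} The basic axioms have no letters, so they hold in $M'$. For
induction, suppose that $(w,t)$ forces $C(0)$ and $\forall x\,(C(x)\to C(Sx))$.
For every $v\ge w$, either $v\Vdash V_t$, or $(v,t)$ is a node above $(w,t)$.
Hence $w$ forces the premises of induction for $C^t(x)\vee V_t$, and so it forces
$\forall x\,(C^t(x)\vee V_t)$. Since $w\nVdash V_t$, we get $(w,t)\Vdash C(a)$
for every $a$ in its domain. The same argument applies at all nodes above
$(w,t)$, so $(w,t)\Vdash\forall x\,C$.

For $\mathsf{sl}$, suppose $(w,t)\Vdash\Box C\to C$, and put
$D:=\bigwedge_{s\supseteq t}(U_s\to C^s\vee V_s)$. A node $v\ge w$ forces $D$ if
and only if all nodes $(u,s)$ with $u\ge v$ and $s\supseteq t$ force $C$. If
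$v\Vdash\Box D$, then all these nodes force $\Box C$, and hence $C$. So
$w\Vdash\Box D\to D$. By $\mathsf{sl}$ in $M$ we get $w\Vdash D$, and therefore
$(w,t)\Vdash C$.\qed
\end{proof}

\subsection{Completeness with parameters}

The last ingredient says that a disjunction of two double negations is as general
as a variable.

\begin{lemma}\label{lem:double}
Let $\rho_i:=\neg\neg r_{2i}\vee\neg\neg r_{2i+1}$. For every formula
$\phi(p,q)$,
\[
\vdash_L\mathsf A_r\bigl(\phi(p,\rho)\bigr)\to\Aq\phi .
\]
\end{lemma}
\begin{proof}
We first show that $\nvdash_L\psi$ implies $\nvdash_L\psi[\rho_i/q_i]$, provided
that $r_{2i}$ and $r_{2i+1}$ do not occur in $\psi$. The logic $L$ is sound and
complete for finite frames with irreflexive $R$ (see~\cite{VZ19,VL24}). Take a
countermodel to $\psi$ on such a frame. Form a new model with a node $(w,0)$ for
each $w\nVdash q_i$, and two nodes $(w,1),(w,2)$ for each $w\Vdash q_i$. Relate
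$(w,a)$ to $(v,b)$ by $\le$ or by $R$ if $w$ is so related to $v$ and
$a\in\{0,b\}$. The projection is a surjective bounded morphism, so $\psi$ still
fails under the inherited valuation.

Let $r_{2i}$ hold exactly at the nodes $(w,1)$, and $r_{2i+1}$ exactly at the
nodes $(w,2)$. These nodes force $\rho_i$. Given $(w,0)$, choose a maximal
$v\ge w$. Either $(v,0)$ is a node and forces both $\neg r_{2i}$ and
$\neg r_{2i+1}$, or $(v,2)$ forces the former and $(v,1)$ the latter. So
$(w,0)\nVdash\rho_i$. Thus $\rho_i$ and $q_i$ hold at the same nodes, and
$\psi[\rho_i/q_i]$ fails.

Now $\mathsf A_r(\phi(p,\rho))\to\phi(p,q)$ becomes a theorem when $\rho$ is
substituted for $q$. Applying the above one variable at a time, we see that it is
itself a theorem. We conclude by uniformity.\qed
\end{proof}

\begin{theorem}\label{thm:int}
Let $L$ be $\IL$ or $\iSL$. For each $n$ there are arithmetical sentences
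$Q_0,Q_1,\dots$, computable uniformly in $n$, with the following property. For
every set $X$ of sentences of depth at most $n$, every tuple $P$ of such
sentences, and every formula $\phi(p,q)$,
\[
\Ar(L)+X\vdash\phi(P,Q)\quad\iff\quad\Ar(L)+X\vdash(\Aq\phi)(P).
\]
Hence $L$ is complete with parameters, and~\eqref{eq:main} holds, for every
extension of $\Ar(L)$ by a set of sentences of bounded depth. In particular this
is so for $\IL$ and $\HA$.
\end{theorem}
\begin{proof}
Take $B$ from Lemma~\ref{lem:indep} for $n+1$, and put
$Q_i:=\neg\neg B_{2i}\vee\neg\neg B_{2i+1}$. The direction from right to left is
clear. For the converse, let first $X=\emptyset$. From $T\vdash\phi(P,Q)$ we get
$T(r)\vdash\phi(P,\rho)$ by Proposition~\ref{prop:slash}. Then
$T\vdash(\mathsf A_r\phi(p,\rho))(P)$ by Proposition~\ref{prop:letters}, and
$T\vdash(\Aq\phi)(P)$ by Lemma~\ref{lem:double}.

In general, $T\vdash\bigwedge P'\to\phi(P,Q)$ for a finite tuple $P'$ from $X$.
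The sentences $Q$ depend only on $n$. So we can apply the first case to
$\bigwedge p'\to\phi$, with parameters $P,P'$, and use uniformity as
in~\eqref{eq:shift}. The last claims follow by choosing $n$ large enough and
applying Lemma~\ref{lem:inf}.\qed
\end{proof}

\begin{corollary}\label{cor:dj}
Let $T'$ be a consistent extension of $\HA$ by a set of sentences of bounded
depth. There is a single sequence $Q$ of sentences such that, for all $\phi(q)$,
$T'\vdash\phi(Q)$ if and only if $\vdash_{\IL}\phi$.
\end{corollary}
\begin{proof}
If $T'\vdash\phi(Q)$, then $T'\vdash\Aq\phi$. This formula has no variables, so
it is provable or refutable in $\IL$. By consistency it is provable, and so is
$\phi$.\qed
\end{proof}

Let $\Phi$ be a formula with propositional quantifiers. Assign sentences to its
free variables, and evaluate it in a Lindenbaum algebra, reading the quantifiers
as infima and suprema over all sentences. Let $\Phi^\flat$ be obtained by
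replacing the quantifiers by uniform interpolants, innermost first.

\begin{corollary}
Let $T'=\Ar(L)$ for one of our four logics, or let $L=\IL$ and let $T'$ be as in
Corollary~\ref{cor:dj}. Under every assignment $P$, the value of $\Phi$ in the
Lindenbaum algebra of $T'$ exists and is $\Phi^\flat(P)$. It is $\top$ under all
assignments if and only if $\vdash_L\Phi^\flat$, and this is decidable.
\end{corollary}
\begin{proof}
The first claim follows from~\eqref{eq:main} by induction on $\Phi$. If $T'$
proves all instances of $\Phi^\flat(p)$, then it proves the variable-free formula
$\mathsf A_p\Phi^\flat$. This is then a theorem of $L$. For $\IL$ we argue as
above. For the modal logics, a finite countermodel would become a model of
$\Ar(L)$ on placing the standard natural numbers at each node. The converse is
clear. Finally, $\Phi^\flat$ is computable and $L$ is decidable.\qed
\end{proof}

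A Heyting algebra is \emph{existentially closed} if every finite system of
equations and inequations over it that is solvable in an extension is solvable in
the algebra itself. Ghilardi and Zawadowski~\cite{GZ97} showed, using Pitts'
theorem, that these algebras form an elementary class.

\begin{corollary}
Some consistent recursively enumerable extension of $\HA$ has an existentially
closed Lindenbaum algebra.
\end{corollary}
\begin{proof}
List effectively all triples $(\psi(p,q),P,d)$, each infinitely often. Put
$T_0:=\HA$. At step $m$, consider the $m$-th triple. If $d$ is not a $T_m$-proof
of $(\Eq\psi)(P)$, put $T_{m+1}:=T_m$. Otherwise put $T_{m+1}:=T_m+\psi(P,Q)$,
with $Q$ from Theorem~\ref{thm:int} for an $n$ that bounds the depth of $P$ and
of all parameters, witnesses and added axioms of earlier steps. By that theorem
and~\eqref{eq:shift}, this step is conservative for propositional combinations of
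sentences of depth at most $n$. So the union $T_\infty$ is consistent.

A system over its Lindenbaum algebra can be written as $\psi(P,q)=\top$ together
with finitely many $\chi_j(P,q)\ne\top$. If it is solvable in an extension, then
$T_\infty$ proves $(\Eq\psi)(P)$, and proves none of the sentences
$(\Aq(\psi\to\chi_j))(P)$. So some step $m$ adds an axiom $\psi(P,Q)$. If
$T_\infty\vdash\chi_j(P,Q)$, then $T_{m+1}\vdash\chi_j(P,Q)$ by conservativity.
Theorem~\ref{thm:int} then gives $T_m\vdash(\Aq(\psi\to\chi_j))(P)$, a
contradiction. Hence $Q$ solves the system.\qed
\end{proof}

\section{Provability predicates}\label{sec:prov}

So far the modality was primitive. We now show that it cannot be replaced by
provability, because a parameter can then search through proofs and defeat every
candidate witness. For $\PA$, such a failure is to be expected from Shavrukov's
theorem that its provability algebra has an undecidable first-order
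theory~\cite{Sha97}. We give one explicit example for both $\GL$ and $\iSL$:
\[
\phi(p,q):=\Box\bigl(\Box\Box\bot\to(\Box q\leftrightarrow p\vee\Box\bot)\bigr).
\]

\begin{lemma}\label{lem:top}
Both $\GL$ and $\iSL$ prove $\Eq\phi$.
\end{lemma}
\begin{proof}
Take a finite model of the logic. Unravel it into the nonempty paths that are
strictly increasing, for $R$ in the case of $\GL$ and for $\le$ in the case of
$\iSL$. Order paths by extension. Let $\pi\mathrel R\pi'$ if $\pi'$ properly
extends $\pi$ and their last entries are related by $R$. The map to the last
entry is a surjective bounded morphism. Let $q$ hold at a path if it has a
penultimate entry and this entry satisfies $p$. For $\iSL$ this valuation is
persistent.

Let $\pi$ satisfy $\Box\Box\bot$. If $\pi$ has no $R$-successor, then both
$\Box q$ and $\Box\bot$ hold there. Otherwise $\pi$ has an $R$-successor that is
a one-step extension, so at $\pi$ the truth of $\Box q$ implies that of $p$.
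Conversely, the truth of $p$ implies that of $\Box q$. For $\iSL$ this is by
persistence, and for $\GL$ it is because all successors of $\pi$ are one-step
extensions. So $\phi$ holds at all paths, and $\Eq\phi$ holds throughout the
original model.\qed
\end{proof}

\begin{theorem}\label{thm:prov}
Let $Z$ be a recursively enumerable arithmetical theory, classical or
intuitionistic, that contains intuitionistic $\mathrm I\Sigma_1$, verifiably in
the latter. Read $\Box C$ as $\Prov(\gn C)$, where $\Prov$ is the provability
predicate of $Z$. There is a sentence $P$ such that
$Z\vdash\phi(P,Q)\to\Box\Box\bot$ for all sentences $Q$. Hence, if
$Z\nvdash\Box\Box\bot$, then~\eqref{eq:main} fails in $Z$ for the interpolants of
$\GL$ and for those of $\iSL$.
\end{theorem}
\begin{proof}
Let $\mathrm{First}(d,z)$ be the primitive recursive relation stating that $d$ is
the least $Z$-proof of any sentence of the form
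\[
\Box\Box\bot\to\bigl(\Prov(\overline k)\leftrightarrow P\vee\Box\bot\bigr),
\]
and that $k=z$ in this sentence. By the diagonal lemma, choose $P$ equivalent to
$\exists d\,\exists z\,\bigl(\mathrm{First}(d,z)\wedge(\Prov(z)\to\Box\bot)\bigr)$.

Reason in $Z$ and assume $\phi(P,Q)$. Then $\mathrm{First}(d,z)$ holds for a
unique pair $d,z$. Write $\sigma$ for the sentence $\Prov(\overline z)$. By
formalised $\Sigma_1$-completeness, $P\leftrightarrow(\sigma\to\Box\bot)$ is
provable. Also $d$ proves
$\Box\Box\bot\to(\sigma\leftrightarrow P\vee\Box\bot)$. Under $\Box\Box\bot$,
these two sentences give successively $\sigma\to\Box\bot$, $P$, $\sigma$ and
$\Box\bot$. So $\Box(\Box\Box\bot\to\Box\bot)$ holds, and $\Box\Box\bot$ follows
by the formalised L\"ob theorem.

Thus $\Box\Box\bot$ is an upper bound of all the $\phi(P,Q)$, whereas $\Eq\phi$
is $\top$ by Lemma~\ref{lem:top}.\qed
\end{proof}

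The theorem applies to $\PA$, whose provability logic is $\GL$~\cite{Sol76}, and
to the theory of Visser and Zoethout whose provability logic is
$\iSL$~\cite[\S4.3]{VZ19}.

\section{Conclusion and future work}

The programs of~\cite{FG23,FGGS24} compute infima and suprema over all sentences
of a theory: Heyting arithmetic for $\IL$, and arithmetic with a primitive
modality for $\K$, $\GL$ and $\iSL$. Under the provability reading of $\GL$ and
$\iSL$ they do not, unless the theory proves $\Box\Box\bot$.

Theorem~\ref{thm:int} needs some restriction on the added axioms, as $\PA$ shows.
We do not know which schemata of unbounded depth preserve completeness with
parameters; the full Markov principle is a natural first case. It is also open
for which modal formulas~\eqref{eq:main} survives the provability reading.
Finally, our proofs have not been mechanised. They use the interpolants only
through Theorem~\ref{thm:ui}, so a formalisation could build on the existing
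developments without changing them.

\begin{thebibliography}{99}

\bibitem{Acz68}
Aczel, P.: Saturated intuitionistic theories. In: Contributions to Mathematical
Logic. North-Holland (1968)

\bibitem{FGGS24}
F\'er\'ee, H., van der Giessen, I., van Gool, S., Shillito, I.: Mechanised
uniform interpolation for modal logics K, GL, and iSL. In: IJCAR 2024. Springer
(2024). arXiv:2402.10494

\bibitem{FG23}
F\'er\'ee, H., van Gool, S.: Formalizing and computing propositional quantifiers.
In: CPP 2023. ACM (2023)

\bibitem{Fri73}
Friedman, H.: Some applications of Kleene's methods for intuitionistic systems.
In: Cambridge Summer School in Mathematical Logic. LNM 337. Springer (1973)

\bibitem{Ghi95}
Ghilardi, S.: An algebraic theory of normal forms. Ann. Pure Appl. Logic
\textbf{71} (1995)

\bibitem{GZ97}
Ghilardi, S., Zawadowski, M.: Model completions and r-Heyting categories. Ann.
Pure Appl. Logic \textbf{88} (1997)

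\bibitem{Gua79}
Guaspari, D.: Partially conservative extensions of arithmetic. Trans. Amer. Math.
Soc. \textbf{254} (1979)

\bibitem{dJ70}
de Jongh, D.: The maximality of the intuitionistic predicate calculus with
respect to Heyting's arithmetic (abstract). J. Symb. Log. \textbf{35} (1970)

\bibitem{JVV11}
de Jongh, D., Verbrugge, R., Visser, A.: Intermediate logics and the de Jongh
property. Arch. Math. Logic \textbf{50}, 197--213 (2011)

\bibitem{JV96}
de Jongh, D., Visser, A.: Embeddings of Heyting algebras. In: Logic: From
Foundations to Applications. Oxford University Press (1996)

\bibitem{Koc23}
Kocsis, Z.A.: Proof-theoretic methods in quantifier-free definability.
arXiv:2310.03640 (2023)

\bibitem{KL68}
Kreisel, G., L\'evy, A.: Reflection principles and their use for establishing the
complexity of axiomatic systems. Z. Math. Logik Grundlag. Math. \textbf{14}
(1968)

\bibitem{KO24}
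Kurahashi, T., Okuda, M.: Disjunction and existence properties in modal
arithmetic. Rev. Symb. Log. \textbf{17} (2024)

\bibitem{Moj22}
Mojtahedi, M.: On the provability logic of HA. arXiv:2206.00445 (2022)

\bibitem{Mos61}
Mostowski, A.: A generalization of the incompleteness theorem. Fund. Math.
\textbf{49} (1961)

\bibitem{Ore61}
Orey, S.: Relative interpretations. Z. Math. Logik Grundlag. Math. \textbf{7}
(1961)

\bibitem{Pas20}
Passmann, R.: De Jongh's theorem for intuitionistic Zermelo-Fraenkel set theory.
In: CSL 2020 (2020). arXiv:1905.04972

\bibitem{Pit92}
Pitts, A.M.: On an interpretation of second order quantification in first order
intuitionistic propositional logic. J. Symb. Log. \textbf{57} (1992)

\bibitem{Pol98}
Po{\l}acik, T.: Pitts' quantifiers are not topological quantification. Notre Dame
J. Formal Logic \textbf{39} (1998)

\bibitem{Sha93}
Shavrukov, V.Yu.: Subalgebras of diagonalizable algebras of theories containing
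arithmetic. Dissertationes Math. \textbf{323} (1993)

\bibitem{Sha97}
Shavrukov, V.Yu.: Undecidability in diagonalizable algebras. J. Symb. Log.
\textbf{62} (1997)

\bibitem{Smo73}
Smory\'nski, C.: Applications of Kripke models. Chapter V of~\cite{Tro73}

\bibitem{Sol76}
Solovay, R.M.: Provability interpretations of modal logic. Israel J. Math.
\textbf{25} (1976)

\bibitem{Tro73}
Troelstra, A.S. (ed.): Metamathematical Investigation of Intuitionistic
Arithmetic and Analysis. LNM 344. Springer (1973)

\bibitem{Vis96}
Visser, A.: Uniform interpolation and layered bisimulation. In: G\"odel '96.
Lecture Notes in Logic 6. Springer (1996)

\bibitem{Vis02}
Visser, A.: Substitutions of $\Sigma^0_1$-sentences: explorations between
intuitionistic propositional logic and intuitionistic arithmetic. Ann. Pure Appl.
Logic \textbf{114} (2002)

\bibitem{VL24}
Visser, A., Litak, T.: Lewis and Brouwer meet strong L\"ob. arXiv:2404.11969
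(2024)

\bibitem{VZ19}
Visser, A., Zoethout, J.: Provability logic and the completeness principle. Ann.
Pure Appl. Logic \textbf{170} (2019). arXiv:1804.09451

\end{thebibliography}

\end{document}
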